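# Non-Quadratic Separable Terminal Costs Gain at Most a Sharp Factor r in Interval Type-2 Takagi-Sugeno Large-Scale Systems with r Closed-Loop Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decentralized model predictive control of interval type-2 fuzzy Takagi-Sugeno large-scale systems commonly uses a terminal cost that is a sum of local quadratic forms. This paper determines how much can be gained by allowing arbitrary local functions. Time is discrete, the gains are fixed, and each subsystem has $r$ closed-loop vertex rules. A cost must decrease globally, by a convex positive definite amount, under every combination of rules. It is proved that the best quadratic contraction rate is at most $r$ times the best separable rate, whatever the number, order and coupling of the subsystems. A family of networks shows that $r$ cannot be lowered, although the sharp constant for a single system is $\sqrt r$. Products of local invariant sets of any shape gain at most $\sqrt r$. When the interconnections do not depend on the rules, the gain is at most $6\sqrt n$ for subsystems of order $n$. For order $(k+1)r^k$, its worst-case value is $r^{k/(k+1)}$ up to a logarithmic factor.

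## 1. Introduction

A large-scale plant is usually analysed through quantities attached to its subsystems. In model predictive control (MPC), these are local terminal sets and local terminal costs. Sarbaz, Zamani, Manthouri and Ibeas [1] take this route for interval type-2 (IT2) fuzzy Takagi-Sugeno (T-S) subsystems, whose membership grades are known only within bounds [2]. Their terminal sets are ellipsoids, their terminal cost is a sum of quadratic forms, and both are sought through linear matrix inequalities (LMIs). When no such cost exists, it is natural to try piecewise quadratic, polynomial or membership-dependent local functions. One would like to know in advance how much this can achieve.

For a single system of order $n$ that switches among $r$ matrices, the answer is classical. A common quadratic function overestimates the joint spectral radius by at most $\sqrt n$ [3], [4] and by at most $\sqrt r$ [5]. Refinements are given in [6]. Applied to a network of $N$ subsystems, these bounds become $\sqrt{Nn}$ and $r^{N/2}$, and the quadratic function that they produce is not separable. Structured certificates have their own literature. Small-gain constructions are given in [7], sufficient conditions for block-diagonal Lyapunov matrices in [8], and methods for computing separable invariant sets in [9]. To our knowledge, none of these works bounds the advantage of arbitrary separable functions over quadratic ones in a fuzzy or switched network.

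That advantage is determined here, for certificates that hold at all combinations of the $r$ closed-loop rules of each subsystem. The contributions are as follows. (1) Separable terminal costs improve on the best quadratic rate by at most $r$, and products of invariant sets by at most $\sqrt r$. (2) Both constants are sharp. In particular, a network can square the single-system constant, which is the main result. (3) For rule-independent interconnections, nearly matching bounds are obtained in terms of the order of the subsystems. (4) One LMI, whose size is the dimension of the state, estimates the best separable rate within a factor $r$.

Two ideas are borrowed. Averaging over a rotation-invariant measure to pass from a general norm to a Euclidean one goes back to Marcinkiewicz and Zygmund [10]; see also [11]. The case $r=1$ of Theorem 2 is essentially that argument and is not claimed as a contribution. The interconnection in Theorem 3 uses the random-sign copy of Euclidean space inside a mixed-norm space that underlies the Bell inequalities of Junge and Palazuelos [12].

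Section 2 gives the tools and the model. Section 3 states the results, Section 4 presents examples, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Preliminaries

### 2.1 Definitions and lemmas

Let $\mathbb R^D=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ and $n=\max_i n_i$. The $i$-th block row of a matrix $Y$ is $Y_i$. The set of positive definite block-diagonal matrices is $\mathcal P$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $C^\dagger$ for the pseudoinverse, and $[r]=\{1,\dots,r\}$.

*Definition 1:* A function $V(x)=\sum_iV_i(x_i)$ is *separable* if $V_i:\mathbb R^{n_i}\to[0,\infty)$ and $V_i(0)=0$. It is a *certificate* for a family of matrices $(A_\sigma)$ if

$$V(A_\sigma x)+\ell(x)\le V(x)\quad\text{for all }x,\sigma, \tag{1}$$

for some convex $\ell:\mathbb R^D\to[0,\infty)$ that is positive away from the origin. No continuity, convexity or growth condition is placed on $V_i$.

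*Lemma 1:* Let $V$ be separable, let $\ell$ be convex, and suppose that $V(Ax+Ed)+\ell(x)\le V(x)+d^T\tau d$ for all $x,d$. Then the same inequality holds when each $V_i$ is replaced by its convex envelope $V_i^c$.

*Proof:* The value $V_i^c(x_i)$ is the infimum of $\mathbb E V_i(\xi_i)$ over finitely supported random vectors $\xi_i$ with mean $x_i$. Take these independent and put $V^c=\sum_iV_i^c$. Jensen's inequality gives

$$V^c(Ax+Ed)+\ell(x)\le \mathbb E[V(A\xi+Ed)+\ell(\xi)]\le\sum_i\mathbb EV_i(\xi_i)+d^T\tau d .$$

Take the infimum. ∎

Certificates may therefore be assumed convex, and hence continuous. Let $\theta$ be uniform on the unit sphere of $\mathbb R^M$. For convex separable $V$ and matrices with $M$ columns, define

$$\Phi_i(U)=\mathbb E V_i(U\theta),\qquad \Phi(Y)=\sum_i\Phi_i(Y_i)=\mathbb EV(Y\theta).$$

*Lemma 2:* Let $U$ and finitely many $Z_\kappa$ be $n_i\times M$ matrices.

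(a) If $U=\sum_\kappa Z_\kappa W_\kappa$ and $\sum_\kappa\|W_\kappa\|\le1$, then $\Phi_i(U)\le\sum_\kappa\|W_\kappa\|\Phi_i(Z_\kappa)$.

(b) If $UU^T\preceq\sum_\kappa Z_\kappa Z_\kappa^T$, then $U=\sum_\kappa Z_\kappa W_\kappa$ for matrices with $\|W_\kappa\|\le1$ and $\sum_\kappa\|W_\kappa\|^2\le n$.

*Proof:* (a) The function $\Phi_i$ is convex, vanishes at $0$, and is invariant under right multiplication by orthogonal matrices. By the singular value decomposition, every square matrix with $\|W\|\le 1$ is a convex combination of orthogonal matrices. Hence $\Phi_i(ZW)\le\Phi_i(Z)$, and convexity gives the claim.

(b) This is the factorization of Douglas [13]. Put $C=\sum_\kappa Z_\kappa Z_\kappa^T$, $S=(C^\dagger)^{1/2}$ and $W_\kappa=(SZ_\kappa)^T(SU)$. Then $\sum_\kappa Z_\kappa W_\kappa=CC^\dagger U=U$. Moreover $\|SU\|\le1$, $\|SZ_\kappa\|\le1$ and $\sum_\kappa\|SZ_\kappa\|_F^2=\operatorname{rank}C\le n$. ∎

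*Lemma 3:* Let $\mathcal L_s$ be finitely many linear maps between spaces of symmetric matrices, and let $C_s$ be symmetric. Suppose that no $P\in\mathcal P$ satisfies $\mathcal L_s(P)+C_s\prec0$ for all $s$. Then there are $X_s\succeq0$, not all zero, such that $\sum_s\operatorname{tr}(C_sX_s)\ge0$ and every diagonal block of $\sum_s\mathcal L_s^*(X_s)$ is positive semidefinite.

*Proof:* Separate the convex set of tuples $(\mathcal L_s(P)+C_s)_s$ from the open cone of negative definite tuples. This gives $X_s\succeq 0$, not all zero, with $\sum_s\operatorname{tr}((\mathcal L_s(P)+C_s)X_s)\ge0$ on $\mathcal P$. Replace $P$ by $tP$, and let $t\to0$ and $t\to\infty$. ∎

### 2.2 System description

As in [1], the subsystems and their controllers are

$$x_i^+=\sum_p w_i^p\,(A_i^px_i+B_i^pu_i+E_i^pd_i)+\sum_{j\ne i}g_{ij}x_j,\qquad u_i=\sum_m h_i^mk_i^mx_i. \tag{2}$$

The normalized grades $w_i^p$ are uncertain and need not match $h_i^m$. For fixed gains, subsystem $i$ has the form

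$$x_i^+=\Theta_ix_i+E_id_i+\sum_{j\neq i}g_{ij}x_j,\qquad u_i=K_ix_i,$$

where $(\Theta_i,E_i,K_i)$ lies in a polytope. Let $(\Theta_{il},E_{il},K_{il})$, $l\in[r]$, list the vertices of the polytope on which the design conditions are imposed, with repetitions if necessary. We call them the *closed-loop rules*. If all grades are allowed, they come from the pairs $(p,m)$. If the IT2 bounds are used to select a smaller polytope, they are the vertices of that polytope.

Let $G=(g_{ij})$, with zero diagonal blocks. For $\sigma\in[r]^N$, put

$$\Theta_\sigma=\operatorname{diag}(\Theta_{i\sigma_i}),\qquad A_\sigma=\Theta_\sigma+G,$$

and define $E_\sigma,K_\sigma$ in the same way as $\Theta_\sigma$. The subscript $l$ stands for $\sigma=(l,\dots,l)$. Block row $i$ of $A_\sigma$ depends only on $\sigma_i$, so

$$A_\sigma^TPA_\sigma\preceq\sum_{l=1}^rA_l^TPA_l\qquad(P\in\mathcal P). \tag{3}$$

The same holds for $\Theta_\sigma$, $K_\sigma$ and $[A_\sigma\ E_\sigma]$.

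### 2.3 Terminal ingredients of model predictive control

The terminal cost in [1] is required to satisfy

$$V(x^+)-V(x)\le-x^TQx-u^TRu+d^T\tau d, \tag{4}$$

with block-diagonal weights $Q\succ0$, $R\succeq0$ and $\tau\succ0$. Setting $d=0$ shows that such a cost is a certificate. The terminal set is a product of local sets, required to be robustly positively invariant (RPI).

To compare different classes of terminal ingredients, we use the four rates in Table 1. Each is the infimum of the numbers $\gamma>0$ with the stated property.

| Rate | Property of $\gamma$ |
|---|---|
| $\gamma_S$ | $(A_\sigma/\gamma)$ has a separable certificate |
| $\gamma_Q$ | some $P\in\mathcal P$ has $A_\sigma^TPA_\sigma\preceq\gamma^2P$ for all $\sigma$ |
| $\gamma_\Pi$ | some bounded $\Omega=\prod_i\Omega_i$ with nonempty interior has $A_\sigma\Omega\subseteq\gamma\Omega$ for all $\sigma$ |
| $\gamma_L$ | some $P\in\mathcal P$ has $\sum_lA_l^TPA_l\preceq\gamma^2P$ |

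Table 1. Contraction rates

Quadratic forms are admissible certificates, so (3) gives $\gamma_S\le\gamma_Q\le\gamma_L$. The rate $\gamma_Q$ is the best that any sufficient LMI for a cost of the type used in [1] could certify on these polytopes. All comparisons below are with this rate. No result of [1] is used in the proofs.

*Remark 1:* Membership-dependent costs $\sum_iV_i(x_i,\sigma_i)$ are covered, provided that they decrease for all present and next rules. Indeed, $\sum_i\max_lV_i(x_i,l)$ then satisfies (1). Costs that exploit the dependence of the grades on the state, or bounds on their rate of change, are not covered.

## 3. Main results

### 3.1 Products of robust positively invariant sets

*Theorem 1:* Every system (2) with $r$ closed-loop rules satisfies

$$\gamma_S\le\gamma_\Pi,\qquad\gamma_Q\le\gamma_L\le\sqrt r\,\gamma_\Pi .$$

For each $r\geq2$, the constant in $\gamma_Q\le\sqrt r\,\gamma_\Pi$ cannot be lowered, even for $N=1$.

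**Proof.** See **Appendix A** for the bounds and the end of **Appendix C** for sharpness.

*Remark 2:* For $N=1$, a sublevel set of a convex certificate is bounded and invariant, so $\gamma_S=\gamma_\Pi$. Theorem 1 then reduces to the bound of [5]. One might expect the constant $\sqrt r$ to hold for all separable costs on networks as well. It does not.

### 3.2 Separable terminal costs

*Theorem 2:* Consider system (2) with $r$ closed-loop rules.

(i) $\gamma_S\le\gamma_Q\le\gamma_L\le r\,\gamma_S$.

(ii) Suppose that a separable $V$ satisfies (4) for all $x,d,\sigma$. Then for each $\varepsilon\in(0,1)$ there is $P\in\mathcal P$ such that, for all $x,d,\sigma$,

$$r^{-2}\,x^{+T}Px^+-x^TPx\le-(1-\varepsilon)\left(x^TQx+r^{-1}u^TRu\right)+(1+\varepsilon)\,d^T\tau d. \tag{5}$$

**Proof.** See **Appendix B**.

*Remark 3:* If the $V_i$ are convex, the proof needs (1) or (4) only near the origin, because the matrix $Y$ in Appendix B can be scaled down.

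*Theorem 3:* Let $r\ge2$, $k\ge1$ and $\nu=r^k$. There is a system (2) with $r$ closed-loop rules and $2\nu$ subsystems, each of order $(k+1)\nu$, such that

$$\gamma_S\le1,\qquad\gamma_Q\ge\left(\frac{r^k}{32\ln(9r^k)}\right)^{1/(k+1)}. \tag{6}$$

The bound on $\gamma_S$ is certified by a convex piecewise quadratic cost. The lower bound in (6) tends to $r$ as $k\to\infty$. Hence the smallest constant $c$ such that $\gamma_Q\le c\,\gamma_S$ for all systems with $r$ closed-loop rules is exactly $r$.

**Proof.** See **Appendix C**.

*Remark 4:* In the construction, $k$ successive local rules select one of $\nu$ coordinates. A suitable non-quadratic cost pays for the selected coordinate only, whereas a quadratic cost pays for all of them. One further step spreads the selected coordinates out again. Within a single subsystem, this creates a discrepancy of order $\sqrt\nu$. A network can spread them over many orthonormal bases at once, which creates a discrepancy of order $\nu/\ln\nu$.

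The system of Theorem 3 has no inputs, but the gap survives controller design.

*Corollary 1:* In that system, replace each rule $\Theta_{il}$ by the two rules $\pm\Theta_{il}$, and add inputs with $B_i^p=I$. With $u=0$, one still has $\gamma_S\le1$. Let $u_i=\kappa_i(x_i)$ be any static local feedback, linear or not. If $P\in\mathcal P$ satisfies $x^{+T}Px^+\le\gamma^2x^TPx$ for all states and rules, then $\gamma$ obeys the lower bound in (6).

**Proof.** See **Appendix C**.

### 3.3 The order of the subsystems

The polytope of an IT2 subsystem may have many vertices even when its order is small. The next result addresses this case. It uses the fact that the matrices $g_{ij}$ in (2) do not depend on the rules.

*Theorem 4:* Consider system (2) with subsystems of order at most $n$, and with any $N$.

(i) $\gamma_Q\le6\sqrt n\,\gamma_S$ for every $r$.

(ii) If $r\ge2$, $k\ge1$ and $n\le(k+1)r^k$, then $\gamma_Q\le5\,r^{k/(k+1)}\gamma_S$.

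**Proof.** See **Appendix D**.

*Remark 5:* By Theorems 3 and 4, the worst-case ratio $\gamma_Q/\gamma_S$ at order $(k+1)r^k$ equals $r^{k/(k+1)}$ up to a factor between $(32\ln(9r^k))^{-1/(k+1)}$ and $5$. Thus every exponent $\tfrac12,\tfrac23,\tfrac34,\dots$ occurs as $r\to\infty$.

### 3.4 Test algorithm

The results give a test that avoids enumerating the $r^N$ combinations of rules.

**Algorithm**

**Step 1:** Fix the gains and form $A_1,\dots,A_r$.

**Step 2:** Compute $\gamma_L$ by bisection on the $D\times D$ LMI in Table 1.

**Step 3:** Conclude that $\gamma_L/r\le\gamma_S\le\gamma_Q\le\gamma_L$.

If $\gamma_L<1$, the LMI supplies a quadratic certificate. If $\gamma_L>\sqrt r$, these gains admit no bounded product RPI set with nonempty interior. If $\gamma_L>r$, they admit no separable terminal cost satisfying (4) globally.

## 4. Numerical examples

All values below come from closed formulas.

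*Example 1:* Terminal sets and terminal costs must be treated separately. Take two scalar subsystems with one rule, $E=0$, and

$$A=\frac{0.9}{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

Then $|Ax|^2=0.81|x|^2$, so the summed inequality in Lemma 2 of [1] holds with $P_i=\xi_i=1$ and $\lambda_i=0.19$. Invariant local sets of widths $\delta_1,\delta_2>0$ would need $(0.9/\sqrt2)(\delta_1+\delta_2)\le\min_i\delta_i$, which is impossible. A summed inequality therefore does not by itself make the local sets invariant.

*Example 2:* Table 2 evaluates (6), rounded down. The value $r=4$ corresponds to two plant rules and two controller rules per subsystem, as in the first example of [1].

| $r$ | Single-system limit $\sqrt r$ | Network, $k=20$ | Network, $k=100$ | Network limit |
|---|---|---|---|---|
| 2 | 1.41 | 1.43 | 1.83 | 2 |
| 4 | 2 | 2.69 | 3.62 | 4 |

Table 2. Ratio of the quadratic rate to the separable rate

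These networks are very large. Their purpose is to rule out a better general bound.

*Example 3:* The order $\sqrt n$ in Theorem 4(i) is necessary, as is known from [3]. Take $N=1$ and the rules $e_as^T$, where $a\in[n]$ and $s\in\{\pm1\}^n$. They do not increase $\|x\|_1$, so $\gamma_S\le1$. A quadratic certificate tested at $x=s$ gives $n^2P_{aa}\le\gamma^2s^TPs$. Averaging over $s$ and summing over $a$ gives $\gamma\ge\sqrt n$.

Rule-independent interconnections are also necessary. For the scalar network $x_i^+=x_{\sigma_i}$ with $\sigma_i\in[N]$, the cube is invariant, so $\gamma_S\le1$. Letting every subsystem copy the state with the smallest weight shows that $\gamma_Q\ge\sqrt N$.

## 5. Conclusion

For IT2 T-S large-scale systems with fixed gains and $r$ closed-loop rules, this paper has bounded the benefit of leaving the quadratic framework while keeping a separable certificate valid for all rules. The sharp factor is $r$ for terminal costs and $\sqrt r$ for product terminal sets. With rule-independent interconnections, the factor is also at most $6\sqrt n$. None of these bounds depends on the number of subsystems. Larger improvements require different gains, non-separable ingredients, or more information about the membership grades. The constants in Theorem 4 and the logarithm in Remark 5 are not claimed to be optimal.

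**Appendix A.**

*Proof of the bounds in Theorem 1:* Suppose that $A_\sigma\Omega\subseteq\gamma\Omega$ for all $\sigma$, and let $\gamma'>\gamma$.

Let $\|\cdot\|_{(i)}$ be the norm whose unit ball is the closed convex hull of $\Omega_i-\Omega_i$. Then $\max_i\|(A_\sigma x)_i\|_{(i)}\le\gamma\max_i\|x_i\|_{(i)}$. For $s\geq 1$, the function $V=\sum_i\|x_i\|_{(i)}^s$ therefore satisfies

$$V(A_\sigma x/\gamma')\le N(\gamma/\gamma')^sV(x).$$

For large $s$ it is a certificate. Hence $\gamma_S\le\gamma_\Pi$.

The dual norms are $\varphi_i(y)=\sup_{a,b\in\Omega_i}y^T(a-b)$. Since $\Omega$ is a product, the inclusion gives

$$\sum_j\varphi_j\big((A_l)_{ij}^Ty\big)\le\gamma\,\varphi_i(y)\quad\text{for all }i,l,y.$$

Suppose that no $P\in\mathcal P$ satisfies $\sum_lA_l^TPA_l\prec r\gamma'^2P$. Lemma 3 gives $X=YY^T\ne0$ with

$$r\gamma'^2\,Y_iY_i^T\preceq\sum_l(A_lY)_i(A_lY)_i^T\quad\text{for all }i. \tag{A.1}$$

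Let $c>0$ be the maximum of $|Y_i^Ty|$ over all $i$ and all $y$ with $\varphi_i(y)=1$. At a maximizing pair,

$$|(A_lY)_i^Ty|\le\sum_j|Y_j^T(A_l)_{ij}^Ty|\le c\gamma .$$

Then (A.1) gives $r\gamma'^2c^2\le r\gamma^2c^2$, a contradiction. Hence $\gamma_L\le\sqrt r\,\gamma_\Pi$. ∎

**Appendix B.**

*Proof of Theorem 2:* By Lemma 1, $V$ may be taken convex in both parts.

(i) After scaling, it suffices to show that (1) implies $r^{-2}\sum_lA_l^TPA_l\prec P$ for some $P\in\mathcal P$. Otherwise, Lemma 3 gives $Y\ne0$ with

$$Y_iY_i^T\preceq r^{-2}\sum_l(A_lY)_i(A_lY)_i^T\quad\text{for all }i.$$

By Lemma 2(b), $Y_i=\sum_l(A_lY)_iW_{il}/r$ with $\|W_{il}\|\le1$. Apply Lemma 2(a) and sum over $i$. Together with (1), this gives

$$\Phi(Y)\le\frac1r\sum_l\Phi(A_lY)\le\Phi(Y)-\mathbb E\,\ell(Y\theta). \tag{B.1}$$

Since $Y\theta\ne0$ almost surely, the last expectation is positive. This is a contradiction.

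(ii) Put $F_l=[A_l\ E_l]$ and

$$\bar Q=Q+\frac1r\sum_lK_l^TRK_l,\qquad C_\varepsilon=\operatorname{diag}\big((1-\varepsilon)\bar Q,\,-(1+\varepsilon)\tau\big).$$

By (3) and its analogues, (5) follows if some $P\in\mathcal P$ satisfies

$$r^{-2}\sum_lF_l^TPF_l-\operatorname{diag}(P,0)+C_\varepsilon\prec0.$$

Otherwise, Lemma 3 gives $Y\ne0$, whose state rows form a matrix $Y^x$, such that

$$\operatorname{tr}(C_\varepsilon YY^T)\ge0,\qquad Y^x_i(Y_i^x)^T\preceq r^{-2}\sum_l(F_lY)_i(F_lY)_i^T .$$

Argue as in (B.1), using (4) and $\mathbb E\,\theta\theta^T=I/M$. The result is

$$\Phi(Y^x)\le\frac1r\sum_l\Phi(F_lY)\le\Phi(Y^x)-\frac1M\operatorname{tr}(C_0YY^T).$$

But $C_0\succ C_\varepsilon$, so $\operatorname{tr}(C_0YY^T)>0$. This is a contradiction. ∎

**Appendix C.**

*Proof of Theorem 3:* Put $\beta=32\ln(9\nu)/\nu$.

*Step 1: a family of bases.* We show that there are orthogonal $\nu\times\nu$ matrices $O_1,\dots,O_\nu$ with

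$$f(v)^2:=\frac1\nu\sum_{j=1}^\nu\|O_jv\|_\infty^2\le\beta|v|^2\quad\text{for all }v. \tag{C.1}$$

Let $H_{ab}=\nu^{-1/2}\big(\cos(2\pi ab/\nu)+\sin(2\pi ab/\nu)\big)$ be the Hartley matrix. It is orthogonal, and $|H_{ab}|\le\sqrt{2/\nu}$. Take $O_j=H\operatorname{diag}(s_j)$, where the $s_j$ are independent uniform sign vectors.

Fix a unit vector $v$. Each coordinate $\zeta$ of $O_jv$ is a Rademacher sum whose squared coefficients add up to at most $2/\nu$. Hence $\mathbb Ee^{t\zeta}\le e^{t^2/\nu}$. With an independent standard normal variable $\eta$,

$$\mathbb Ee^{\nu\zeta^2/8}=\mathbb Ee^{\sqrt\nu\,\eta\zeta/2}\le\mathbb Ee^{\eta^2/4}=\sqrt2 .$$

Therefore $\mathbb E\exp(\nu\|O_jv\|_\infty^2/8)\le\sqrt2\,\nu$. Independence and Markov's inequality give

$$\Pr\{f(v)^2>8\ln(9\nu)/\nu\}\le(\sqrt2/9)^\nu .$$

The unit sphere has a $\tfrac12$-net with at most $5^\nu$ points, and $5\sqrt2/9<1$. So some choice of signs gives $f^2\le\beta/4$ on the net. Since $f$ is a norm, its maximum on the sphere is at most twice its maximum on the net. This proves (C.1).

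*Step 2: the network.* Index the coordinates of $\mathbb R^\nu$ by the words $\omega=\omega_1\cdots\omega_k\in[r]^k$. Let $\Pi_{t,l}$ be the coordinate projection onto the words with $\omega_t=l$.

The subsystems are labelled $(c,i)$, with $c\in\{0,1\}$ and $i\in[\nu]$. Each has $k+1$ registers $x^0_{c,i},\dots,x^k_{c,i}\in\mathbb R^\nu$. When its rule is $l$, subsystem $(c,i)$ evolves by

$$(x^t_{c,i})^+=\Pi_{t,l}\,x^{t-1}_{c,i}\quad(1\le t\le k),\qquad (x^0_{c,i})^+=\frac1{\beta\nu}\sum_{j=1}^\nu O_iO_j^T\,x^k_{1-c,j}. \tag{C.2}$$

The first equation is local. The second involves only other subsystems and does not depend on the rules. So (C.2) has the form (2), with $B_i^p=0$, $E_i^p=0$ and grades bounded by $0$ and $1$.

*Step 3: the separable cost.* For $0\le t\le k$, define a norm on $\mathbb R^\nu$ by

$$\|z\|_{[t]}=\sum_{\alpha\in[r]^t}\ \max_{\alpha'\in[r]^{k-t}}|z_{\alpha\alpha'}| .$$

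Thus $\|\cdot\|_{[0]}=\|\cdot\|_\infty$ and $\|\cdot\|_{[k]}=\|\cdot\|_1$. For $t\ge1$,

$$\|\Pi_{t,l}z\|_{[t]}=\sum_{\alpha\in[r]^{t-1}}\max_{\alpha'\in[r]^{k-t}}|z_{\alpha l\alpha'}|\le\|z\|_{[t-1]}. \tag{C.3}$$

Fix $c$, and put $z_j=x^k_{1-c,j}$ and $v=\nu^{-1}\sum_jO_j^Tz_j$. By the Cauchy–Schwarz inequality,

$$|v|^2=\frac1\nu\sum_j(O_jv)^Tz_j\le f(v)\Big(\frac1\nu\sum_j\|z_j\|_1^2\Big)^{1/2}.$$

With (C.1), this gives $|v|^2\le(\beta/\nu)\sum_j\|z_j\|_1^2$. Since $(x^0_{c,i})^+=O_iv/\beta$, a second use of (C.1) gives

$$\sum_i\|(x^0_{c,i})^+\|_\infty^2\le\frac\nu\beta|v|^2\le\sum_j\|x^k_{1-c,j}\|_1^2. \tag{C.4}$$

Let $V(x)=\sum_{c,i}\sum_{t=0}^k\|x^t_{c,i}\|_{[t]}^2$. This function is separable, convex and piecewise quadratic. By (C.3) and (C.4), $V(A_\sigma x)\le V(x)$ for all $\sigma$. For each $\gamma>1$, it is a certificate for $(A_\sigma/\gamma)$ with $\ell=(1-\gamma^{-2})V$. Hence $\gamma_S\le1$.

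*Step 4: quadratic costs.* Let $P\in\mathcal P$ satisfy $A_\sigma^TPA_\sigma\preceq\gamma^2P$ for all $\sigma$. Its blocks may couple the registers of a subsystem. Let $T_t>0$ be the sum of the diagonal entries of $P$ that belong to register $t$, over all subsystems.

First let $1\le t\le k$. Place $e_\omega$ in register $t-1$ of one subsystem, set everything else to zero, and apply rule $\omega_t$. The successor is $e_\omega$ in register $t$ of that subsystem. Summing the resulting inequalities over words and subsystems gives

$$T_t\le\gamma^2T_{t-1}. \tag{C.5}$$

Next fix $c$ and $\omega$. Set $x^k_{c,j}=O_je_\omega$ for all $j$, and set everything else to zero. The only nonzero registers of the successor are $(x^0_{1-c,i})^+=O_ie_\omega/\beta$. Sum over $\omega$ and $c$. Since the $O_j$ are orthogonal and $P$ is block diagonal, this gives

$$\beta^{-2}T_0\le\gamma^2T_k. \tag{C.6}$$

Together, (C.5) and (C.6) give $\gamma^{k+1}\ge1/\beta$, which is (6). ∎

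*Proof of Corollary 1:* Signs do not affect Step 3. Contraction at $x=0$ forces $\kappa_i(0)=0$ for all $i$.

In the test for (C.5), the next state of the excited subsystem is $\pm e+\kappa_i(x_i)$, where $e$ is the successor in Step 4. By the parallelogram law, one of the two signs has cost at least that of $e$. In the test for (C.6), the receiving subsystems have zero state and hence zero input. All other contributions to the cost of the successor are nonnegative. So (C.5) and (C.6) still hold. ∎

*Proof of sharpness in Theorem 1:* Take one subsystem with the same registers, and replace the second equation of (C.2) by $(x^0)^+=\sqrt{\nu/2}\,Hx^k$. The entries of this matrix have modulus at most $1$, so $\|(x^0)^+\|_\infty\le\|x^k\|_1$. With (C.3), this shows that $\{V\le1\}$ is invariant. Hence $\gamma_\Pi\le1$.

Inequality (C.5) is unchanged. The tests $x^k=H^Te_\omega$ give $(\nu/2)T_0\le\gamma^2T_k$. Therefore $\gamma_Q\ge(r^k/2)^{1/(2k+2)}$, which tends to $\sqrt r$. ∎

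**Appendix D.**

*Proof of Theorem 4:* After scaling, assume that $V$ is a convex certificate for $(A_\sigma)$. Take $M=D$. Applying (1) to states supported on one subsystem gives

$$\Phi_i(\Theta_{il}U)<\Phi_i(U)\qquad(U\ne0). \tag{D.1}$$

Since $G=A_1-\Theta_1$, where $1$ denotes the first rule, and since $\Phi$ is even and convex,

$$\Phi(GY/2)\le\tfrac12\Phi(A_1Y)+\tfrac12\Phi(\Theta_1Y)<\Phi(Y)\qquad(Y\ne0). \tag{D.2}$$

Below, $Z_i=(GY)_i/2$.

(i) Put $L=2\sqrt n$. It suffices to find $P\in\mathcal P$, with diagonal blocks $P_i$, such that

$$L^{-2}\Theta_{il}^TP_i\Theta_{il}\prec P_i\quad\text{for all }i,l,\qquad(2L)^{-2}G^TPG\prec P.$$

The triangle inequality then gives $\gamma_Q\le3L$. If there is no such $P$, Lemma 3 gives $Y$ and $X_{il}\succeq0$, not all zero, such that

$$Y_iY_i^T+\sum_lX_{il}\preceq C_i:=L^{-2}\Big(Z_iZ_i^T+\sum_l\Theta_{il}X_{il}\Theta_{il}^T\Big).$$

Fix $i$. Split the matrices $X_{il}$ into rank-one terms $q_\kappa y_\kappa y_\kappa^T$, indexed by $\kappa\ge1$, with $q_\kappa>0$ and $y_\kappa\neq0$. Let $l(\kappa)$ be the rule from which term $\kappa$ comes. With $e_1\in\mathbb R^D$, define

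$$q_0=1,\quad U_0=Y_i,\quad N_0=Z_i,\qquad U_\kappa=y_\kappa e_1^T,\quad N_\kappa=\Theta_{il(\kappa)}U_\kappa\quad(\kappa\ge1).$$

Put $S=(C_i^\dagger)^{1/2}$, $\hat U_\kappa=SU_\kappa$ and $\hat N_\kappa=SN_\kappa/L$. Then

$$\sum_{\kappa\ge0}q_\kappa\hat U_\kappa\hat U_\kappa^T\preceq I,\qquad\sum_{\kappa\ge0}q_\kappa\hat N_\kappa\hat N_\kappa^T\preceq I. \tag{D.3}$$

Each $y_\kappa$ lies in the range of $C_i$, so $\hat U_\kappa\neq0$ for $\kappa\geq1$. Rescale $y_\kappa$, keeping $q_\kappa y_\kappa y_\kappa^T$ fixed, so that

$$\|\hat U_\kappa\|_F^2+\|\hat N_\kappa\|_F^2=2n\qquad(\kappa\ge1).$$

Taking traces in (D.3) shows that $\sum_{\kappa\ge0}q_\kappa\le2$, and that $\|\hat U_0\|_F^2$ and $\|\hat N_0\|_F^2$ are at most $n$.

Let $W_{\lambda\kappa}=\hat N_\lambda^T\hat U_\kappa$. By (D.3), $\sum_\lambda q_\lambda\|W_{\lambda\kappa}\|^2\le\|\hat U_\kappa\|_F^2\le2n$. The same bound holds with the roles of the indices exchanged. The Cauchy–Schwarz inequality therefore gives

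$$\sum_\lambda q_\lambda\|W_{\lambda\kappa}\|\le L,\qquad\sum_\kappa q_\kappa\|W_{\lambda\kappa}\|\le L. \tag{D.4}$$

Now $U_\kappa=C_iC_i^\dagger U_\kappa=\sum_\lambda N_\lambda\,q_\lambda W_{\lambda\kappa}/L$. The first bound in (D.4) allows Lemma 2(a) to be applied. Multiply the result by $q_\kappa$, sum over $\kappa$, and use the second bound:

$$\sum_{\kappa\ge0}q_\kappa\Phi_i(U_\kappa)\le\sum_{\lambda\ge0}q_\lambda\Phi_i(N_\lambda).$$

By (D.1), this implies $\Phi_i(Y_i)\le\Phi_i(Z_i)$, strictly if some $X_{il}\ne0$. Summing over $i$ gives $\Phi(Y)\le\Phi(GY/2)$. If $Y\ne0$, this contradicts (D.2). If $Y=0$, some $X_{il}$ is nonzero, and the strict inequality reads $0<0$. This proves (i).

(ii) Put $\rho=r^{k/(k+1)}$, $a=2\rho$ and $b=9\rho/2$. It suffices to find $P\in\mathcal P$ with

$$a^{-2}\sum_l\Theta_l^TP\Theta_l+b^{-2}G^TPG\prec P .$$

The triangle and Cauchy–Schwarz inequalities then give $\gamma_Q\le\sqrt{a^2+b^2}<5\rho$. If there is no such $P$, Lemma 3 gives $Y\ne0$ with

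$$Y_iY_i^T\preceq(2/b)^2Z_iZ_i^T+a^{-2}\sum_l\Theta_{il}Y_iY_i^T\Theta_{il}^T .$$

Fix $i$. For a word $\omega$ over $[r]$, let $\Theta_{i\omega}$ be the corresponding product of the matrices $\Theta_{il}$. Iterate the last inequality $J$ times and apply Lemma 2(b):

$$Y_i=\sum_{j<J}\frac2{ba^j}\sum_{|\omega|=j}\Theta_{i\omega}Z_iW_\omega+a^{-J}\sum_{|\omega|=J}\Theta_{i\omega}Y_iW_\omega ,$$

where

$$\sum_{|\omega|=j}\|W_\omega\|\le L_j:=\min\{r^j,\sqrt{nr^j}\}.$$

For $j\le k$, we have $L_j\le r^j\le\rho^{j+1}$. For $j>k$, we have $(j+k)/2\le k(j+1)/(k+1)$, so $L_j\le\sqrt{k+1}\,\rho^{j+1}$. Hence

$$c:=\sum_{j\ge0}\frac{2L_j}{ba^j}\le\frac49\Big(2+\frac{\sqrt{k+1}-1}{2^k}\Big)<1,$$

because $\sqrt{k+1}-1<k/2\le2^{k-2}$. Also $a^{-J}L_J\to0$, since $a\ge2\sqrt r$. For large $J$, Lemma 2(a) and (D.1) therefore give

$$\Phi_i(Y_i)\le c\,\Phi_i(Z_i)+a^{-J}L_J\,\Phi_i(Y_i).$$

Let $J\to\infty$ and sum over $i$. The result is $\Phi(Y)\le\Phi(GY/2)$, which contradicts (D.2). ∎
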